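# On the Least Divergence of General Lattice Quantization Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely the quantization noise of an $n$-dimensional lattice can imitate an i.i.d. vector. For every almost everywhere continuous density whose varentropy $\sigma^2$ is positive and finite, the least Kullback–Leibler divergence over all lattices and cells is shown to be $\frac12\log n+O(1)$. It equals $\frac12\log(2\pi n\sigma^2)-\gamma+o(1)$, with $\gamma$ Euler's constant, if the density also has finite Fisher information, or if its support is a compact interval on which it is continuous and positive, with different values at the two ends.

## I. Introduction

With subtractive dither, the error of a lattice quantizer is independent of the input and uniform over a fundamental cell. This random vector is called lattice quantization noise (LQN). Both the lattice and the cell may be chosen, and one would like to know how well they can be fitted to a prescribed noise.

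Zamir and Feder [1] showed that the LQN of good Voronoi cells approaches white Gaussian noise in divergence per dimension. Ordentlich [2] proved that lattices attain Zador's random coding bound on the normalized second moment up to an exponentially small term. For a Gaussian target, this gives a total divergence of at most $\frac12\log(\pi n)-\gamma+o(1)$.

General targets were considered by Gariby and Erez [3]. For a density that is continuous and positive on a compact interval and zero elsewhere, they obtained divergence at most $\xi n$, for any $\xi>0$ and large $n$. Later constructions enlarge the class of quantizers, using cells of many shapes [4] or random rotations [5]. Without the tiling requirement the problem becomes one of distribution matching, where Schulte and Geiger [6] found logarithmic growth for binary targets.

In this paper the bound $\xi n$ is replaced by the optimal $\frac12\log n+O(1)$, for a much larger class of densities. Under further hypotheses we also find the constant term. These hypotheses hold for every density in [3] whose two end values differ, and for the Gaussian, Laplace, exponential and Cauchy densities.

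The upper bound rests on covering arguments of Rogers [7], [8] and of Ordentlich, Regev and Weiss [9]. The main work is the converse, since comparing volumes misses the constant by $1-\gamma\approx0.42$ nats. We show that translates of a likelihood level set by any lattice cover asymptotically no more of space than translates by a Poisson process. For smooth targets we treat a coset as a system of competing particles, in the spirit of [10], [11]. For targets with hard edges we prove an inequality for unions of biased subcubes.

Section II states the results, and Section III describes the partition and the ensemble. Section IV finds the order of growth. Sections V and VI establish the constant. The longer lemmas are proved in the appendices.

## II. Preliminaries and Statement of Main Results

### A. Lattices and lattice quantization noise

Logarithms are natural. Let $\Lambda\subset\mathbb R^n$ be a lattice of covolume $V$. A *cell* is a Borel set containing exactly one point of each coset of $\Lambda$, and the LQN $\mathbf U$ is uniform over it. Let $W$ have density $f$, and let $\mathbf W$ consist of $n$ independent copies of $W$. Define
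$$D(\Lambda)=\inf_{\text{cells}}D(\mathbf U\|\mathbf W),\qquad D_n=\inf_\Lambda D(\Lambda),$$
$$\phi=-\log f,\qquad h=E\phi(W),\qquad \sigma^2=\operatorname{Var}\phi(W),\qquad \beta_n=\tfrac12\log(2\pi n\sigma^2).$$
We call $f$ *arithmetic* if $\phi(W)$ lies almost surely in a set $a+d\mathbb Z$.

### B. Statement of main results

**Definition 1.** A density is *admissible* if it is continuous almost everywhere and $0<\sigma^2<\infty$.

Every nonuniform density treated in [3] is admissible and nonarithmetic. For a uniform density on an interval, cubes give $D_n=0$.

**Theorem 1.** *If $f$ is admissible, then $D_n=\frac12\log n+O(1)$. If $f$ is also nonarithmetic, then*
$$\beta_n-1-o(1)\le D_n\le\beta_n-\gamma+o(1).$$

**Theorem 2.** *Let $f$ be admissible, and suppose that one of the following holds.*

*(a) $f$ has finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R)$.*

*(b) The set $I=\{f>0\}$ is an interval on which $\log f$ is uniformly continuous. If $I$ is bounded, the limits of $f$ at its two ends are different.*

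*Then*
$$D_n=\tfrac12\log(2\pi n\sigma^2)-\gamma+o(1).$$

*If instead $f$ is admissible, continuous and positive on $[-A,A]$, zero elsewhere, and $f(-A)=f(A)$, then $D(\Lambda)\ge\beta_n-\gamma-o(1)$ uniformly over lattices containing $2A\mathbb Z^n$.*

The lattices of [3] contain $2A\mathbb Z^n$. For equal end values and unrestricted lattices, we do not close the gap in Theorem 1.

Theorem 2 also determines the best lattice quantizer for $r$-th power distortion to relative error $o(1/n)$. Let $G_{n,r}$ be the infimum of $n^{-1}V^{-r/n}E\sum_j|U_j|^r$ over lattices and cells.

**Corollary 1.** *For every fixed $r>0$,*
$$G_{n,r}=\frac{1}{er\,(2\Gamma(1+1/r))^r}\left[1+\frac rn\left(\frac12\log\frac{2\pi n}{r}-\gamma\right)+o\!\left(\frac1n\right)\right].$$

### C. Discrete case

Let $p$ be prime. For a linear code $\mathcal C\subset\mathbb Z_p^n$, the LQN of $\mathcal C+p\mathbb Z^n$, reduced modulo $p$, is a vector $\mathbf U^*$ uniform over a set of coset representatives of $\mathcal C$. The bound $o(n)$ of [3] improves as follows.

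**Theorem 3.** *If $W$ has a strictly positive, nonuniform distribution on $\mathbb Z_p$, the minimum of $D(\mathbf U^*\|\mathbf W)$ over codes and cells is $\frac12\log n+O(1)$.*

## III. Lattice Partition and Ensemble of Lattices

The definitions below and Lemma 1 apply equally to subgroups of $\mathbb Z_p^n$, with counting measure, and to finite subgroups of the torus $(\mathbb R/2A\mathbb Z)^n$.

Define the *level* of a point $x$ by
$$T(x)=\sum_j\phi(x_j)-\log V-\beta_n.$$
Let $Y$ be a uniformly random coset of $\Lambda$, and put
$$Y_K=\{x\in Y:T(x)\le K\},\qquad M=\inf_{x\in Y}T(x).$$
Let $\mu$ be volume divided by $V$, and let $\nu(t)=\mu(T\le t)$. For $g\ge0$ and $B\subset\{T<\infty\}$,
$$E\sum_{x\in Y}g(x)=\int g\,d\mu,\qquad \mu(B)=e^{\beta_n}E[e^{T(\mathbf W)};\mathbf W\in B].\tag{1}$$
In particular, $E|Y_K|=\nu(K)<\infty$.

For any cell, $D(\mathbf U\|\mathbf W)=\beta_n+ET(\mathbf U)$. The best cell therefore takes a point of least level from each coset, with ties broken measurably. This is the maximum likelihood rule used in the simulations of [3]. It gives
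$$D(\Lambda)-\beta_n=EM=\int_0^\infty P(M>t)\,dt-\int_{-\infty}^0P(M\le t)\,dt.\tag{2}$$

**Lemma 1.** *Let $0<\sigma^2<\infty$. There are constants $c,C>0$ such that, for large $n$:*

1. *$\nu(t)\le Ce^t$ for all $t$ and $V$. If $f$ is nonarithmetic, $C$ may be replaced by $1+o(1)$.*
2. *If $\log V=nh+O(1)$, then $\nu(t)\ge ce^t$ for $0\le t\le\sqrt n$. If $f$ is also nonarithmetic, $\nu(t)\to e^t$ for each fixed $t$.*

*Proof.* The local limit theorem states that, uniformly in $u$,
$$e^{\beta_n}P\Big(\sum_j\phi(W_j)-nh\in(u-d,u]\Big)=d\,e^{-u^2/(2n\sigma^2)}+o(1).$$
This holds for every fixed $d>0$ in the nonarithmetic case (Stone [12]), and for the maximal span $d$ in the arithmetic case (Gnedenko).

Cut $(-\infty,t]$ into intervals of length $d$. Then (1) gives $\nu(t)\le(d+o(1))e^t/(1-e^{-d})$. The first interval alone gives the lower bound $ce^t$. Under the hypothesis of part 2, summing over the intervals also gives $\liminf\nu(t)\ge de^{t-d}/(1-e^{-d})$ for fixed $t$. In the nonarithmetic case, let $d\to0$. ∎

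Our ensemble is the Haar–Siegel probability measure on lattices of covolume $V=e^{nh}$. We use two known facts about a Borel set $B$ of finite volume. Probabilities here are over both $\Lambda$ and $Y$.

- Siegel's formula [13] states that $E\sum_{\lambda\in\Lambda\setminus0}g(\lambda)=\int g\,d\mu$. Taking $g(\lambda)=\mu(B\cap(B+\lambda))$ gives $E|Y\cap B|^2=\mu(B)+\mu(B)^2$. By Cauchy–Schwarz,
$$P(Y\cap B=\emptyset)\le\frac1{1+\mu(B)}.\tag{3}$$
- Rogers' theorem ([7]; see [9, Thm. 2.3]) states that if $\mu(B)\le\eta_n:=\frac n4\log\frac{27}{16}-3\log n$, then
$$|P(Y\cap B=\emptyset)-e^{-\mu(B)}|\le Ce^{-\eta_n},\tag{4}$$
with $C$ absolute.

A small set of cosets with $M=\infty$ would make the divergence infinite. The next lemma, proved in Appendix A, rules this out.

**Lemma 2.** *If $f$ is admissible, there is a constant $C$ such that, with probability tending to one, a lattice from the ensemble has $M\le Cn$ on every coset.*

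## IV. Proof of Theorems 1 and 3

### A. Lower bound

For every lattice, $P(M\le t)\le\min\{1,\nu(t)\}$. By Lemma 1 and (2), $EM\ge-1-\log C$. This proves both lower bounds in Theorem 1 and the lower bound in Theorem 3.

### B. Upper bound

Let $\mathcal E$ be the event of Lemma 2. Averaging over the ensemble gives
$$E[M;\mathcal E]=\int_0^{Cn}P(M>t,\mathcal E)\,dt-\int_{-\infty}^0P(M\le t,\mathcal E)\,dt.$$
By (3) and Lemma 1, $P(M>t)\le c^{-1}e^{-\min(t,\sqrt n)}$ for $t\ge0$. Thus the first integral is bounded, and its part beyond $\sqrt n$ tends to zero. Since $P(\mathcal E)\to1$, some lattice has $D(\Lambda)\le\beta_n+O(1)$.

In the nonarithmetic case, (4) and Lemma 1 give $P(M>t)\to\exp(-e^t)$. The limit is the tail of the logarithm of a unit exponential variable, whose mean is $-\gamma$. Dominated convergence gives $E[M\mid\mathcal E]\to-\gamma$, which proves Theorem 1.

For Theorem 3, take a uniformly random subspace of index $V$, where $|\log V-nh|\le\log p$. It contains each nonzero vector with probability at most $1/V$, so (3) holds. Strict positivity gives $M\le Cn$ on every coset. The same argument applies. ∎

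## V. Comparison with Poisson Covering

In this section $f$ is a nonarithmetic density on $\mathbb R$ or $\mathbb R/2A\mathbb Z$, with $0<\sigma^2<\infty$. We fix an arbitrary sequence of lattices and give two sufficient conditions for
$$\liminf_{n\to\infty}P(M>t)\ge\exp(-e^t)\quad\text{for every }t.\tag{5}$$

### A. Steps and typical points

Let $s>0$ and $0<\epsilon\le1$. A *step* is a pair $(z,r)$ with $r=\pm s$. It is *gentle* if $f(z)f(z+r)>0$ and $|\phi(z+r)-\phi(z)|\le\epsilon$, and *abrupt* otherwise. Put $\delta(z,r)=\phi(z+r)-\phi(z)$ for gentle steps, and $\delta(z,r)=0$ for abrupt ones. With $R$ uniform on $\{\pm s\}$, define
$$v=E\delta(W,R)^2,\qquad\kappa=P((W,R)\text{ is abrupt}).$$
The substitution $(z,r)\mapsto(z+r,-r)$ shows that $E\delta=-E[\delta e^{-\delta}]$. Hence
$$E\delta(W,R)=\tfrac12E[\delta(1-e^{-\delta})]=\tfrac v2(1+O(\epsilon)).\tag{6}$$

Consider four functions of $z$: $E\delta(z,R)$, $E\delta(z,R)^2$, and the indicators that $(z,s)$ and $(z,-s)$ are abrupt. Call $x$ *typical* if the average of each over the coordinates of $x$ is within $n^{-1/3}$ of its mean under $f$. By Hoeffding's inequality and (1), uniformly in $s$ and $\epsilon$,
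$$\mu\{x:T(x)\le\log n,\ x\text{ atypical}\}=o(n^{-2}).\tag{7}$$

### B. When gentle steps dominate

**Proposition 1.** *If some sequence of pairs $(s,\epsilon)$ has $\epsilon\to0$, $v>0$ and $\epsilon\kappa/v\to0$, then (5) holds.*

By running through the sequence slowly, we may let $s,\epsilon$ and a number $L$ depend on $n$ so that
$$\epsilon\to0,\qquad L\to\infty,\qquad e^L\epsilon\kappa/v\to0,\qquad \max(e^L,1/v)\le n^{1/10}.\tag{8}$$
Define the *overlap* of two points by
$$q(x,x')=\frac1{nv}\sum_jE[\delta(x_j,R)\delta(x'_j,R)].$$

**Lemma 3.** *For each fixed $\tau>0$ there is a random vector $S$, with $O(n^{1/10})$ nonzero coordinates, such that $(Y+S,-S)$ has the same law as $(Y,S)$. Moreover, for each fixed $K$, the following tend to zero in probability:*

- *$\max_{x\in Y_K}|q(x,x)-1|$;*
- *the Prokhorov distance between the conditional law of $(T(x+S)-T(x))_{x\in Y_K}$ given $Y$ and the Gaussian law with means $\tau/2$ and covariances $\tau q(x,x')$.*

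The proof is in Appendix B. Note that translation by $S$ changes every overlap by $O(n^{1/10}/(nv))=o(1)$. The next lemma is an analogue of Talagrand's positivity principle for spin glasses [14].

**Lemma 4.** *For fixed $K$ and $\eta\in(0,1)$, the probability that $q(x,x')<-\eta$ for some $x,x'\in Y_K$ tends to zero.*

*Proof.* Choose $a\in(0,1)$ so small that $1+a<(2-a)^2/(4-2\eta)$. Fix $\tau$ and put $K'=K+(1+a)\tau/2$.

When a pair as in the statement exists, select one measurably from $Y$. By Lemma 3 and Chebyshev's inequality, both of its level increments lie in $[(1-a)\tau/2,(1+a)\tau/2]$, except with probability $8/(a^2\tau)+o(1)$.

We view this outcome from $Y+S$ and use the symmetry in Lemma 3. It then suffices to bound the probability that $Y_{K'}$ contains a pair with overlap below $-\eta/2$ whose increments sum to at most $-(1-a)\tau$.

By Lemma 1, $|Y_{K'}|\le\tau e^{K'}$ except with probability $1/\tau+o(1)$. For each such pair, the sum of increments is asymptotically Gaussian with mean $\tau$ and variance at most $(2-\eta)\tau$. The upper limit of the probability in the lemma is therefore at most
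$$\frac8{a^2\tau}+\frac1\tau+\tau^2e^{2K}\exp\left\{\tau\left(1+a-\frac{(2-a)^2}{4-2\eta}\right)\right\}.$$
Let $\tau\to\infty$. ∎

*Proof of Proposition 1.* Fix $t$ and $\tau$. Let $Z\sim N(\tau/2,\tau)$ and $\psi(u)=P(u+Z\le t)$.

Slepian's inequality [15] gives $P(G_i>c_i\text{ for all }i)\ge\prod_iP(G_i>c_i)$ for a Gaussian vector with nonnegative covariances. Since $|Y_K|$ is bounded in probability, Lemmas 3 and 4 yield
$$P(T(x+S)>t\text{ for all }x\in Y_K)\ge E\prod_{x\in Y}(1-\psi(T(x)))-o(1).$$

By symmetry, the probability that some point moves from above level $K$ to level at most $t$ equals the probability of the reverse passage. Its upper limit is at most $e^tP(t+Z>K)$, which vanishes as $K\to\infty$. As $Y+S$ is a uniform coset,
$$P(M>t)\ge E\prod_{x\in Y}(1-\psi(T(x)))-o(1).$$

Now $Ee^{-Z}=1$, so Lemma 1 gives
$$E\sum_{x\in Y}\psi(T(x))=E\nu(t-Z)\le(1+o(1))e^t.$$
Fix $K_0$. Outside an event of probability $e^{-K_0}+o(1)$, all levels exceed $-K_0$. For such levels $u$,
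$$1-\psi(u)\ge\exp\{-\psi(u)/(1-\psi(-K_0))\}.$$
Jensen's inequality gives
$$\liminf P(M>t)\ge\exp\left(-\frac{e^t}{1-\psi(-K_0)}\right)-e^{-K_0}.$$
Let $\tau\to\infty$, so that $\psi(-K_0)\to0$, and then let $K_0\to\infty$. ∎

### C. When the edges dominate

At a hard edge, a small shift both removes points from the support of $\mathbf W$ and brings new ones in. These events can be negatively correlated, as a tiling by cubes shows. The next lemma says that an imbalance between the two edges prevents any gain from this. It is proved in Appendix C.

**Lemma 5.** *For all $c,\eta>0$, the following holds for every sufficiently large $K$ and every $m$. Let $\xi$ be uniform on $\{\pm1\}^m$, and let*
$$A_i=\{\xi_j=\chi_{ij}\text{ for all }j\in F_i\}$$
*be finitely many subcubes with $|F_i|\le K$ and $\sum_{j\in F_i}\chi_{ij}\ge cK$. Put $\ell=\sum_iP(A_i)$. Then*
$$P(\text{no }A_i\text{ occurs})\ge e^{-\ell}-\eta(1+\ell).$$

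**Proposition 2.** *Let $I=\{f>0\}\subset\mathbb R$ be an interval on which $\phi$ is uniformly continuous, with modulus $\omega$. Let $f_-$ and $f_+$ be the limits of $f$ at its left and right ends, taken to be zero at an infinite end. If $f_-\ne f_+$, then (5) holds.*

*Proof.* By reflection, assume $f_->f_+$. Take $\epsilon=\omega(s)$. A step from a point of $I$ is then abrupt exactly when it leaves $I$, so
$$P((W,\pm s)\text{ is abrupt})=s(f_\pm+o(1)).$$
If Proposition 1 does not apply, then $v=O(\epsilon\kappa)=o(s)$ as $s\to0$. Assume this, and put $s=n^{-1/10}$.

Fix $t$, $\eta\in(0,1)$ and a large number $k$. Set
$$K=k(f_-+f_+),\qquad c=\frac{f_--f_+}{4(f_-+f_+)}.$$
Include each coordinate in a set $J$ independently with probability $k/(sn)$. Let $S=\frac s2\sum_{j\in J}\xi_je_j$, where the $\xi_j$ are fair signs and the $e_j$ are the unit vectors. All these choices are independent of $Y$.

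Condition on $Y$ and $J$. For $x\in Y$, the event $A_x=\{x+S\in I^n\}$ is empty or a subcube. Call $x$ *good* if $A_x$ is a subcube satisfying the hypotheses of Lemma 5 and
$$P_\xi(T(x+S)\le t+\eta\mid A_x)\ge1-\eta.$$
The sum $\ell=\sum_{x\text{ good}}P_\xi(A_x)$ satisfies
$$E\ell\le\nu(t+\eta)/(1-\eta).\tag{9}$$
Each term is at least $2^{-K}$, so there are almost surely finitely many good points.

We next bound the expected number of points $x$ that are not good and have $T(x+S)\le t$. Substituting $z=x+S$ in (1), this number is
$$\int_{T(z)\le t}P_{J,\xi}(z-S\text{ is not good})\,\mu(dz).\tag{10}$$
By (7), we need only consider typical $z$.

A coordinate $j\in J$ is fixed by $A_{z-S}$ exactly when the step $(z_j,-s\xi_j)$ is abrupt, and it is then fixed to $\xi_j$. The numbers of coordinates fixed to $+1$ and to $-1$ are thus sums of independent indicators, with means $kf_-/2+o(1)$ and $kf_+/2+o(1)$. By Chebyshev's inequality, the hypotheses of Lemma 5 fail with probability $O(1/k)+o(1)$.

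Resampling $\xi$ uniformly inside $A_{z-S}$ changes the level by
$$\sum_{j\in J}B_j\,\delta(z_j,-s\xi_j),$$
where the $B_j$ are independent fair bits. Averaged over $J$, $\xi$ and these bits, this sum has mean and variance $O(k(v+n^{-1/3})/s)=o(1)$, by (6) and typicality. Markov's inequality shows that the second requirement for goodness fails with probability $o(1)$. Hence (10) is $O(e^t/k)+o(1)$.

Apply Lemma 5 to the good points, and use Jensen's inequality and (9). Since $Y+S$ is uniform,
$$\liminf P(M>t)\ge\exp\left(-\frac{e^{t+\eta}}{1-\eta}\right)-\eta\left(1+\frac{e^{t+\eta}}{1-\eta}\right)-O(e^t/k).$$
Let $k\to\infty$ and then $\eta\to0$. ∎

## VI. Putting the Pieces Together

We now prove Theorem 2. In each of its cases, $\phi$ is continuous and nonconstant on some interval, so $f$ is nonarithmetic. Theorem 1 therefore supplies the upper bound.

For the lower bound, it suffices to verify (5) for every sequence of lattices in the class concerned. Indeed, apply Fatou's lemma to (2), using $P(M\le t)\le Ce^t$ on the negative half-line. This gives $\liminf EM\ge-\gamma$.

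*Case (a).* Since $\sqrt f\in H^1$, the variables
$$\zeta_r=\frac{\sqrt{f(W+r)/f(W)}-1}{r}$$
converge in $L^2$, as $r\to0$, to a limit $\zeta$ that is not almost surely zero. Fix $\epsilon$. An abrupt step has $|\zeta_r|\ge(1-e^{-\epsilon/2})/s$, so uniform integrability of $\zeta_r^2$ gives $\kappa=o(s^2)$. Also $\delta(W,r)/r\to-2\zeta$ in probability, so $\liminf v/s^2>0$. Thus $\kappa/v\to0$ for each $\epsilon$, and a diagonal sequence satisfies Proposition 1.

*Case (b).* If $I\ne\mathbb R$, Proposition 2 applies, because $f$ has a positive limit at each finite end. If $I=\mathbb R$, take $\epsilon=\omega(s)$. Then $\kappa=0$, and $v>0$ because $f$ is not periodic. Proposition 1 applies.

*Equal end values.* A lattice containing $2A\mathbb Z^n$ defines a finite subgroup of $(\mathbb R/2A\mathbb Z)^n$ with the same covolume and the same law of $M$. On the circle, $\phi$ is uniformly continuous, so again $\kappa=0$ for $\epsilon=\omega(s)$. A nonconstant continuous function cannot have arbitrarily small periods, so $v>0$ for small $s$. Proposition 1 applies. ∎

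Corollary 1 is derived in Appendix D.

## VII. Summary

For admissible densities, the least divergence of lattice quantization noise is $\frac12\log n+O(1)$. Under hypothesis (a) or (b) of Theorem 2 it is $\frac12\log(2\pi n\sigma^2)-\gamma+o(1)$, so random lattices are optimal through the constant term. The constant is left undetermined for other targets, including discrete ones and those with two edges of equal height.

## Appendix A. Proof of Lemma 2

We use Rogers' device of adding generators [8], in the form of random superlattices used in [9].

Since $\sigma>0$, Jensen's inequality gives $e^h<|\{f>0\}|$. Choose a compact set $F\subset\{f>0\}$ of continuity points with $|F|=e^{h+a}$ for some $a>0$. For some $d>0$, $f$ is bounded away from zero on $F+[-d,d]$. It suffices to show that $\Lambda+(F+[-d,d])^n=\mathbb R^n$ with probability tending to one.

Fix a prime $p$ with $pd>e^h$ and an integer $r\ge1$ with $2^ra>\log p$. Let $\Lambda_0$ be Haar–Siegel distributed with covolume $p^rV$. Draw $g_1,\dots,g_r$ independently and uniformly from $H=p^{-1}\Lambda_0/\Lambda_0\cong\mathbb Z_p^n$. Let $\Lambda_i$ be generated by $\Lambda_0$ and $g_1,\dots,g_i$. The $g_i$ are linearly independent with probability tending to one. Conditionally on this, $\Lambda_r$ has the law of our ensemble [9, Prop. 2.2].

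Let $y$ be uniform on $\mathbb R^n/\Lambda_0$, and let $u_i$ be the fraction of $y+H$ outside $F^n+\Lambda_i$. By (3), $Eu_0\le p^re^{-an}$. A point $z$ is uncovered at stage $i+1$ only if both $z$ and $z-g_{i+1}$ were uncovered at stage $i$. The conditional mean of $u_{i+1}$ is therefore at most $u_i^2$. By Markov's inequality, with probability at least $1-(r+1)/n$,
$$nu_r\le(nu_0)^{2^r}\le(n^2p^re^{-an})^{2^r}.$$
For large $n$ this is less than $p^{-n}$. Hence $u_r=0$, which means that $y+p^{-1}\Lambda_0\subset F^n+\Lambda_r$.

Finally, let $Q=[-pd/2,pd/2]^n$. By (3), with probability tending to one, $Q$ covers more than half of $\mathbb R^n/\Lambda_0$. Any two translates of its image then meet, so $\Lambda_0+2Q=\mathbb R^n$. Equivalently, $p^{-1}\Lambda_0+[-d,d]^n=\mathbb R^n$. Together with the preceding inclusion, this proves the lemma. ∎

## Appendix B. Proof of Lemma 3

Put $m=\lceil\tau/v\rceil=O(n^{1/10})$. Then $mv\to\tau$, since $v\le\epsilon^2$. Draw independent proposals $(J_k,R_k)$, $1\le k\le m$, uniformly from $\{1,\dots,n\}\times\{\pm s\}$.

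Starting from $Y$, a proposal $(j,r)$ moves the current coset $y$ to $y+re_j$ unless it is *blocked*. It is blocked if some $x\in y$ has $(x_j,r)$ abrupt and
$$\min\{T(x),T(x+re_j)\}\le L.$$
A move is blocked exactly when its reverse is. The chain, together with its displacements, is therefore reversible for the uniform measure. The sum $S$ of the accepted moves has the required symmetry.

Let $B$ be the number of blocked proposals. The current coset is always uniform and independent of the next proposal. A union bound over the two ends of a move, with (1), (7) and Lemma 1, gives
$$EB\le Cm\,e^L(\kappa+n^{-1/3})+o(1).$$
By (8), $\epsilon B\to0$ in probability. Also, the $J_k$ are distinct with probability tending to one.

For $x\in Y_K$, define $X_k(x)=\sum_{i\le k}\delta(x_{J_i},R_i)$. By Lemma 1 and (7), we may restrict attention to cosets for which $Y_K$ has at most a fixed number of points, all typical. For these, $q(x,x)=1+o(1)$, because $n^{-1/3}=o(v)$.

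Given such a $Y$, the vector $(X_m(x))_{x\in Y_K}$ is a sum of i.i.d. vectors with entries bounded by $\epsilon\to0$. By (6), its means are $\tau/2+o(1)$ and its covariances are $\tau q(x,x')+o(1)$. Lindeberg's theorem gives the Gaussian approximation for this vector. The approximation is uniform over these cosets, as one sees by passing to subsequences along which the dimension and covariance converge.

It remains to compare $X_m(x)$ with the true increment. By Kolmogorov's maximal inequality, $\max_kX_k(x)$ is bounded in probability. Hence, with probability tending to one,
$$K+\max_{0\le k\le m}X_k(x)+\epsilon B\le L\quad\text{for all }x\in Y_K.$$
Suppose this holds and the $J_k$ are distinct. We claim by induction that, after $k$ proposals, the level of the translate of $x$ differs from $T(x)+X_k(x)$ by at most $\epsilon$ times the number blocked so far.

Indeed, the induction hypothesis keeps that level at most $L$. An accepted proposal must then be gentle for this point, so it changes the level by exactly the next term of $X$. A blocked proposal omits a term of size at most $\epsilon$. Thus $|T(x+S)-T(x)-X_m(x)|\le\epsilon B$, which tends to zero in probability. ∎

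## Appendix C. Proof of Lemma 5

We reveal coordinates until the remaining subcubes rarely share one, and show that no subcube is likely to have occurred by then. Sharing is measured by a quantity like the first error term of the Chen–Stein method [16]. Playing the bias against the cost of revealing is related to the decision tree inequality of O'Donnell and Servedio [17].

*The revealing process.* Given a partial assignment of $\xi$, let $\pi_i$ be the conditional probability of $A_i$, and let $w_i$ be the unrevealed part of $F_i$. Put
$$\rho_j=\sum_{i:\,j\in w_i}\pi_i,\qquad b=\sum_j\rho_j^2.$$
Fix a large number $N$, and let $K_u=Ke^{-u}$ for times $0\le u\le N^4$. At time $u$, reveal each unrevealed coordinate $j$ at rate
$$r_j=1+N^{-3}K_u\rho_j.$$
Let $\mathbb P$ be the law of this finite-state Markov process. Each $\pi_i$ is a martingale under $\mathbb P$.

The nonnegative process
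$$\Psi=K_u^{-1}\sum_i\pi_i|w_i|=K_u^{-1}\sum_j\rho_j$$
starts at a value at most $\ell$. Its drift is $\Psi-K_u^{-1}\sum_jr_j\rho_j=-N^{-3}b$. Consequently
$$\int_0^{N^4}E_{\mathbb P}b\,du\le N^3\ell.\tag{11}$$
There is thus a deterministic time $u_*\le N^4$ at which $E_{\mathbb P}b\le\ell/N$.

*No subcube has occurred.* Put $\alpha=N/K_u$. Take $K$ so large that $\alpha\le\frac12$ and $N^4K\alpha^2\le\log2$ throughout. Let $\mathbb Q$ be the law of the process with the same rates, but in which the sign revealed at coordinate $j$ has mean $-\theta_j$, where
$$\theta_j=\alpha(r_j-1)/r_j.$$
One revelation contributes $-\frac12\log(1-\theta_j^2)\le\theta_j^2$ to the divergence between the path laws. Moreover,
$$r_j\theta_j^2\le\alpha^2(r_j-1)^2=N^{-4}\rho_j^2.$$
The chain rule and (11) give
$$D(\mathbb P\|\mathbb Q)\le\ell/N.\tag{12}$$

Consider
$$G_i=\pi_i\exp\Big(-\alpha\sum_{j\in w_i}\chi_{ij}\Big),\qquad z_j=\alpha\chi_{ij}.$$
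Under $\mathbb Q$, revealing $j\in w_i$ multiplies $G_i$ on average by $(1-\chi_{ij}\theta_j)e^{z_j}$. Since $d\alpha/du=\alpha$, the drift of $G_i$ is
$$G_i\sum_{j\in w_i}\Big[e^{z_j}-1-z_j+(r_j-1)\big((1-z_j)e^{z_j}-1\big)\Big]\le K\alpha^2G_i.$$
Here we used $(1-z)e^z\le1$, and $e^z-1-z\le z^2$ for $|z|\le1$.

The bias hypothesis gives $G_i(0)\le P(A_i)e^{-cN}$. Hence $E_{\mathbb Q}G_i(u_*)\le2P(A_i)e^{-cN}$. If $\pi_i=1$, then $w_i$ is empty and $G_i=1$. A union bound, Pinsker's inequality and (12) give
$$\mathbb P(\pi_i=1\text{ for some }i\text{ at time }u_*)\le2\ell e^{-cN}+\sqrt{\ell/N}.\tag{13}$$

*The remaining coordinates.* Condition on a state at time $u_*$ in which every $\pi_i<1$. Discard the subcubes with $\pi_i=0$, and number the rest. Write $l\sim i$ if $w_l\cap w_i\ne\emptyset$; in particular, $i\sim i$. Let $a_i$ be the conditional probability that none of the first $i$ subcubes occurs.

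The event $A_i$ is independent of the family of its non-neighbours. Therefore
$$a_{i-1}-a_i\le\pi_i\Big(a_{i-1}+\sum_{l<i,\ l\sim i}\pi_l\Big).$$
Using $1-\pi_i\ge e^{-\pi_i}-\pi_i^2$, we obtain
$$a_i\ge e^{-\pi_i}a_{i-1}-\pi_i\sum_{l\le i,\ l\sim i}\pi_l.$$
The subtracted terms sum to at most $b$. So the conditional probability that no subcube occurs is at least $\exp(-\sum_i\pi_i)-b$.

Finally, average over the state. Since $E_{\mathbb P}\sum_i\pi_i=\ell$, Jensen's inequality and (13) give
$$P(\text{no }A_i\text{ occurs})\ge e^{-\ell}-\ell/N-2\ell e^{-cN}-\sqrt{\ell/N}.$$
For $N$ large in terms of $c$ and $\eta$, the error is at most $\eta(1+\ell)$. ∎

## Appendix D. Proof of Corollary 1

Let $f(w)=e^{-|w|^r}/c_r$, where $c_r=2\Gamma(1+1/r)$. Then $|W|^r$ has a gamma distribution of shape $1/r$, so $\sigma^2=1/r$. Hypothesis (b) of Theorem 2 holds for $r\le1$, and hypothesis (a) holds for $r>1$.

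A cell with normalized $r$-th moment $G$ has
$$D(\mathbf U\|\mathbf W)=-\log V+n\log c_r+nGV^{r/n}.$$
Dilation preserves $G$. The best dilation has $V^{r/n}=1/(rG)$, and its divergence is $\frac nr\log(erc_r^rG)$. Hence
$$G_{n,r}=\frac{\exp(rD_n/n)}{erc_r^r}.$$
Substituting Theorem 2 and expanding the exponential proves the corollary. ∎

## References

[1] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[2] O. Ordentlich, "The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding," arXiv:2506.19791.

[3] T. Gariby and U. Erez, "On general lattice quantization noise," arXiv:1906.01680.

[4] C. W. Ling and C. T. Li, "Vector quantization with error uniformly distributed over an arbitrary set," arXiv:2305.06788.

[5] S. Kobus, L. Theis and D. Gündüz, "Gaussian channel simulation with rotated dithered quantization," arXiv:2407.12970.

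[6] P. Schulte and B. C. Geiger, "Divergence scaling of fixed-length, binary-output, one-to-one distribution matching," arXiv:1701.07371.

[7] C. A. Rogers, "Lattice coverings of space: The Minkowski–Hlawka theorem," *Proc. London Math. Soc.* (3), vol. 8, 1958.

[8] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[9] O. Ordentlich, O. Regev and B. Weiss, "New bounds on the density of lattice coverings," arXiv:2006.00340.

[10] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[11] L.-P. Arguin and M. Aizenman, "On the structure of quasi-stationary competing particle systems," *Ann. Probab.*, vol. 37, 2009.

[12] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, 1965.

[13] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

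[14] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

[15] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, 1962.

[16] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[17] R. O'Donnell and R. A. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, 2007.
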